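# ONE GRADIENT PER VISIT: THE OPTIMAL COMPLEXITY OF PROXIMAL RANDOM RESHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random reshuffling (RR) and its proximal variants evaluate each of $n$ component gradients once per epoch. We determine the optimal complexity of this class of methods for nonsmooth nonconvex optimization. Suppose the components are $L$-smooth, the gradient variance is at most $\sigma^2$, the initial gap is $\Delta$, and $k$ proximal evaluations are allowed per epoch. The number of epochs needed to reach an $\epsilon$-critical point is
$$\Theta\Big(1+\frac{L\Delta}{\epsilon^2\min\{k,K\}}\Big),\qquad K=\max\Big\{\frac{n\epsilon^4}{\sigma^4},\ \frac{\sqrt n\,\epsilon}{\sigma},\ n^{1/4}\Big\}.$$
The lower bound covers randomized algorithms with unlimited memory and adaptively chosen orders, and a truncated form of RR attains it. Without a variance bound, the optimal gradient complexity is $\Theta(n+n^{3/4}L\Delta\epsilon^{-2})$. Under mean-squared smoothness it is $\Theta(n+n^{4/5}L\Delta\epsilon^{-2})$. Thus every method in the class is polynomially slower in the worst case than SAGA, which evaluates one gradient per sample drawn with replacement. Our hard objective reads from the iterate which samples have been used, and shows the next descent direction only through those samples.

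## 1 INTRODUCTION

We study the problem
$$\min_{x\in\mathbb R^d}P(x):=f(x)+h_1(x)-h_2(x),\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}$$
where each $f_i$ is smooth, $h_1$ is proper and lower semicontinuous, and $h_2$ is finite and convex. Cost is measured in incremental first-order oracle (IFO) calls to the $f_i$ and proximal oracle (PO) calls to $h_1$.

Anonymous (2026) proposed PNRR, a reshuffling method for (1) with one PO call per epoch. It needs $\mathcal O(n\epsilon^{-2})$ IFO calls and $\mathcal O(\epsilon^{-2})$ PO calls. The method is meant to benefit from each component gradient as soon as it is computed, yet these are also the complexities of the full-gradient method. We ask how much that benefit can be worth when each gradient is evaluated once per epoch, and how many PO calls are needed to obtain it.

**Sampling with replacement.** Mini-batch proximal SGD needs $\mathcal O(\sigma^2L\Delta\epsilon^{-4})$ IFO calls (Ghadimi et al., 2016). Proximal SAGA needs $\mathcal O(n+n^{2/3}L\Delta\epsilon^{-2})$ (Reddi et al., 2016). Both evaluate one gradient per sample drawn. SPIDER and PAGE evaluate two and reach $\mathcal O(n+\sqrt nL\Delta\epsilon^{-2})$ on smooth problems (Fang et al., 2018; Li et al., 2021). Peng et al. (2026) proved that this is optimal among unrestricted IFO algorithms, even when every component is $L$-smooth.

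**Random reshuffling.** The guarantees for RR (Mishchenko et al., 2020), proxRR (Mishchenko et al., 2022), norm-PRR (Qiu et al., 2025) and PNRR all contain a term of order $n\epsilon^{-2}$. Shuffled variance reduction has been studied by Malinovsky et al. (2021) and Medyakov et al. (2025), and the latter also give a zero-chain lower bound. The sharp lower bounds for RR concern specific update rules (Safran & Shamir, 2020; Cha et al., 2023). The survey of Emmanouilidis (2026) lists both the smooth and the composite nonconvex case as open. To our knowledge, no published bound valid for all shuffling methods exceeds that of Peng et al., which does not use the shuffling constraint.

**Contributions.**

- **A lower bound for all one-gradient shuffling methods.** We raise the dependence on $n$ from $\sqrt n$ to $n^{3/4}$, and to $n^{4/5}$ under mean-squared smoothness. We also find the exact dependence on the variance. The bound holds already for $h_1=h_2=0$, and it allows momentum, adaptive stepsizes, gradient tables and learned orders.
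- **A matching algorithm.** A method that updates only on an initial segment of each permutation attains the bound for the general problem (1).
- **The value of proximal evaluations.** Allowing $k$ PO calls per epoch divides the number of epochs by $k$, up to an explicit threshold. In particular, the order $n\epsilon^{-2}$ of PNRR is optimal for $k=1$.

Table 1: Complexities in units of $L\Delta/\epsilon^2$, with $\varsigma=\sigma/\epsilon\ge1$. Constants and an additive $n$ are omitted. Earlier results hold under their own assumptions on $h_1,h_2$ and on the gap.

| Result | Sampling | IFO | PO |
|---|---|---|---|
| Mini-batch proximal SGD | with replacement | $\varsigma^2$ | $1$ |
| Proximal SAGA | with replacement | $n^{2/3}$ | $1$ |
| Lower bound of Peng et al. ($\sigma=\infty$) | any | $\sqrt n$ | – |
| RR | shuffled | $n+\sqrt n\,\varsigma$ | – |
| PNRR | shuffled | $n$ | $1$ |
| **This work, upper and lower bound** | shuffled | $\min\{\varsigma^4,\sqrt n\,\varsigma,n^{3/4}\}$ | $1$ |
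| **Same, mean-squared smoothness** | shuffled | $\min\{\varsigma^4,n^{4/5}\}$ | $1$ |

Section 2 presents the algorithm. Section 3 states the lower bounds and the optimal complexity, and Section 4 concludes. All proofs are in the appendix.

## 2 TRUNCATED PROXIMAL RANDOM RESHUFFLING

Algorithm 1 combines the difference-structured proximal step used by PNRR with either a mini-batch gradient or the SVRG estimator (Johnson & Zhang, 2013; Reddi et al., 2016). SVRG on part of a permutation was analyzed for least squares by Shamir (2016).

> **Algorithm 1** Truncated Proximal Random Reshuffling (TPRR)
>
> **Input:** $x_0\in\operatorname{dom}h_1$, $\alpha=1/(14L)$, rounds $J$, steps $K$, batch size $b$
>
> **for** each of $J$ rounds **do**
> 1. In the *anchored* variant only, spend one epoch computing and storing all $\nabla f_i(x_0)$.
> 2. Draw a uniform permutation, and let $I_0,\dots,I_{K-1}$ be its first $K$ batches of size $b$.
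> 3. For $j=0,\dots,K-1$, take $w_j\in\partial h_2(x_j)$ and $x_{j+1}\in\operatorname{prox}_{\alpha h_1}(x_j-\alpha g_j+\alpha w_j)$, where
>    - *plain:* $g_j=\frac1b\sum_{i\in I_j}\nabla f_i(x_j)$;
>    - *anchored:* $g_j=\nabla f(x_0)+\frac1b\sum_{i\in I_j}(\nabla f_i(x_j)-\nabla f_i(x_0))$.
> 4. Finish the epoch without updating, and set $x_0\leftarrow x_K$.
>
> **Output:** a pair $(x_{j+1},w_j)$ chosen uniformly among all $JK$ steps

Every epoch is charged $n$ IFO calls, including those whose answers are unused.

**Assumption 2.1.** *Fix $s\in\{1,2\}$.*

*(i) If $s=1$, every $f_i$ is $L$-smooth. If $s=2$, then $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.*

*(ii) $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$. The value $\sigma=\infty$ is allowed.*

*(iii) $P(x_0)-\inf P\le\Delta$.*

These conditions make $h_1$ bounded below by a quadratic with Hessian $-LI$, so the proximal step exists.

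**Definition 2.2 (Criticality Residual).** *With $\partial$ the limiting subdifferential and $h_2^*$ the convex conjugate, let*
$$\mathcal R(x,w)^2=\operatorname{dist}^2\big(0,\nabla f(x)+\partial h_1(x)-w\big)+L^2\operatorname{dist}^2\big(x,\partial h_2^*(w)\big).$$

This is the lifted measure of Anonymous (2026), with the second part weighted by $L$ so that both parts have the same units. When $h_2=0$, it equals $\operatorname{dist}(0,\partial P(x))$ for $w=0$ and is infinite otherwise.

**Theorem 2.3 (Upper Bound).** *Let Assumption 2.1 hold with $\sigma\ge\epsilon$. Run TPRR in one of the following settings:*

*(a) anchored, with $b=K^2$ and $K^{3+s}\le n/2$;*

*(b) plain, with $b=\lceil3000\sigma^2/\epsilon^2\rceil$ and $Kb^2\le n$;*

*(c) plain, with $s=1$, $b=\lceil3000\sigma^2/\epsilon^2\rceil$ and $K^2b\le n/2$.*

*Then the output satisfies $\mathbb E\,\mathcal R^2\le471L\Delta/(JK)+\epsilon^2/2$.*

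The proof is in Appendix B. With $\varsigma=\sigma/\epsilon$, the largest admissible number of steps per epoch has order
$$K_1(\varsigma)=\max\{n/\varsigma^4,\ \sqrt n/\varsigma,\ n^{1/4}\},\qquad K_2(\varsigma)=\max\{n/\varsigma^4,\ n^{1/5}\}.$$

**Remark 2.4.** *For $s=1$ and $\sigma=\infty$, TPRR updates on only about $n^{3/4}$ samples of each permutation. The next section shows that no use of the remaining samples improves the worst case.*

## 3 LOWER BOUNDS FOR SHUFFLING METHODS

### 3.1 Oracle Model and Lower Bounds

**Definition 3.1 (Shuffling Method).** *A one-gradient shuffling method with proximal budget $k\ge1$ runs in epochs. In each epoch it makes one IFO call, returning $(f_i(x),\nabla f_i(x))$, for each $i\in[n]$. It may also make $k$ PO calls with arbitrary parameters and any number of subgradient calls to $h_2$. The order, the query points and the output $(x,w)$ are arbitrary measurable functions of earlier answers and a random seed.*

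The class contains RR, shuffle-once, incremental gradient, proxRR, norm-PRR, PNRR and TPRR, as well as shuffled SAGA and Adam. Let $N^*$ be the least number of epochs in which some such method guarantees $\mathbb E\,\mathcal R\le\epsilon$ under Assumption 2.1, in every dimension. Below, $c>0$ is a small universal constant.

The first bound is a variation on the chain construction of Carmon et al. (2020).

**Proposition 3.2 (Oracle Calls).** *If $\epsilon^2\le cL\Delta$, then $N^*\ge cL\Delta/(\epsilon^2\min\{k,n\})$. This holds even with identical components, convex $h_1$ and $h_2=0$.*

The second bound is our main result.

**Theorem 3.3 (Shuffling Barrier).** *If $\epsilon^2\le cL\Delta$ and $\sigma\ge\epsilon$, then*
$$N^*\ge\frac{cL\Delta}{\epsilon^2K_s(\sigma/\epsilon)}.$$
*This holds for every $k$, even with $h_1=h_2=0$.*

Both proofs are in Appendix C. We describe the idea behind Theorem 3.3 in units where $L=\epsilon=1$.

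Over a distance $K$, the components can develop new gradient noise of size $A=\min\{\varsigma,K\}$. Finding one descent direction then uses about $A^2$ samples, whose noise remains in the iterate and identifies them. After $K$ directions, the objective has recorded a set of $m\approx KA^2$ used samples. It places the next direction in those components alone, with amplitude $a=n/m$. The method cannot see this direction until the next epoch.

Smoothness and bounded variance permit $a\le\min\{K^s,\varsigma^2\}$. The resulting equation
$$K\cdot\min\{\varsigma,K\}^2\cdot\min\{\varsigma^2,K^s\}=n \tag{2}$$
has the unique solution $K=K_s(\varsigma)$. The main difficulty is to carry out the recording with a fixed smooth function, without creating stationary points or letting the algorithm erase the record.

Identifying samples from an accurate estimate is the idea of fingerprinting (Bun et al., 2014; Hardt & Ullman, 2014). Iterates that encode the sample appear in generalization lower bounds (Amir et al., 2021). Peng et al. (2026) also spread a weak signal over all components.

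### 3.2 Optimal Complexity

**Theorem 3.4 (Optimal Complexity).** *Let $s\in\{1,2\}$, $\sigma\in[\epsilon,\infty]$ and $\epsilon^2\le cL\Delta$. For all $n,k\ge1$, up to universal constants,*
$$N^*=\Theta\Big(1+\frac{L\Delta}{\epsilon^2\min\{k,K_s(\sigma/\epsilon)\}}\Big).$$

**Remark 3.5.** *For $s=1$ and $k\ge K_1$, the optimal IFO complexity is*
$$nN^*=\Theta\Big(n+L\Delta\min\Big\{\frac{\sigma^4}{\epsilon^6},\ \frac{\sqrt n\,\sigma}{\epsilon^3},\ \frac{n^{3/4}}{\epsilon^2}\Big\}\Big).$$
*For $\varsigma\le n^{1/6}$, shuffling loses a factor $\varsigma^2$ against SGD. For $n^{1/6}\le\varsigma\le n^{1/4}$, the familiar $\sqrt n\sigma\epsilon^{-3}$ term of RR is optimal. For larger $\varsigma$, shuffling loses at least $n^{1/12}$ against SAGA and $n^{1/4}$ against PAGE. In this last regime, $n^{1/4}$ PO calls per epoch are as useful as the $n$ calls of norm-PRR.*

## 4 CONCLUSION

We determined the optimal complexity of one-gradient shuffling methods for (1) in terms of the sample size, the variance and the proximal budget. With one proximal evaluation per epoch, no such method improves on the full-gradient method in the worst case. Further evaluations help until the used samples can hide the descent direction from the unused ones.

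Our hard instances have dimension exponential in $n$, so the theorems concern dimension-free guarantees. They leave room for faster rates in low dimension or for structured losses. Methods that evaluate a component twice in one visit are outside Definition 3.1.

## APPENDIX

## A NOTATIONS AND AUXILIARY RESULTS

The letter $C$ denotes universal constants, and $\langle x\rangle=\sqrt{1+\|x\|^2}$. Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Hessian bounds for functions with Lipschitz gradients are meant almost everywhere. We often use that a nonnegative differentiable function has zero gradient wherever it vanishes.

### A.1 Random Rotations

Let $U_j:H_j\to\mathbb R^d$ be finitely many independent, uniformly random isometries on fixed Euclidean spaces. Write $U=\bigoplus_jU_j$ and $x=(x_j)_j$. Our components have the form $f_i(x)=\Phi_i(x,U^\top x)$, where $\Phi_i$ does not depend on $U$.

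We call $v=\nabla_2\Phi_i(x,U^\top x)$ the *hidden gradient*. The answer to an IFO call is determined by $i$, $x$, $U^\top x$ and $Uv$. The next lemma is a form of the rotation argument of Woodworth & Srebro (2016) and Carmon et al. (2020).

**Lemma A.1 (Approximate Span).** *Consider $N$ rounds. In round $t$, an adaptive randomized procedure chooses $x^t$, learns $U^\top x^t$, chooses $v^t$, and learns $Uv^t$. For every $\eta>0$ there is a $d$, independent of the procedure, such that with probability at least $1/2$,*
$$\operatorname{dist}\big(U_j^\top x_j^t,\ \operatorname{span}\{v_j^1,\dots,v_j^{t-1}\}\big)\le\eta\|x_j^t\|\quad\text{for all }j,t. \tag{3}$$

*Proof.* Fix $j$, condition on the seed and the other isometries, and drop the index. View $H$ as a subspace of $\mathbb R^d$ and $U$ as the restriction of a Haar orthogonal matrix $O$. Reveal all of $O^\top x^t$ in round $t$.

At any moment, let $S$ be the span of the vectors $O^\top x^l$ and $v^l$ handled so far. The history determines $O|_S$, and conditionally $O$ is a uniform isometry from $S^\perp$ onto $(OS)^\perp$. Hence a query $x^t\notin OS$ enlarges $S$ by a unit vector $\phi_t$ that is uniform in $S^\perp$.

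The $\phi_t$ are orthonormal, and $\mathbb E\|P_H\phi_t\|^2\le\dim H/(d-2N)$. So for any $\eta'\in(0,1)$, the event $\sum_t\|P_H\phi_t\|^2\le\eta'^2$ has probability tending to one as $d\to\infty$.

On this event, write $O^\top x^t=v+\phi$ with $v\in\operatorname{span}\{v^l:l<t\}$ and $\phi\in\operatorname{span}\{\phi_l\}$. Then $\|P_H\phi\|\le\eta'\|\phi\|$ and $\|x^t\|\ge\|\phi-P_H\phi\|\ge(1-\eta')\|\phi\|$. Since $U^\top x^t=v+P_H\phi$, (3) follows for small $\eta'$. Take a union bound over $j$. □

We always treat the output of an algorithm as one more query.

### A.2 Labelled Cones

Let $\mathcal N$ be a finite set of *labels*, and let $\gamma>0$ be a *slope*. Write points of $\mathbb R\times\mathbb R^{\mathcal N}$ as $z=(E,t)$, with standard basis $\mathbf e_0,(\mathbf e_\nu)_{\nu\in\mathcal N}$. Let $\mathcal C$ be the convex cone generated by the vectors
$$g_\nu=\gamma\mathbf e_0+\mathbf e_\nu.$$
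Let $\Pi$ be the projection onto $\mathcal C$, and put
$$\Gamma(z)=\tfrac12\|\Pi z\|^2=\max_{h\ge0}\Big\{\gamma E\|h\|_1+\langle t,h\rangle-\tfrac12\gamma^2\|h\|_1^2-\tfrac12\|h\|^2\Big\}. \tag{4}$$
Then $\nabla\Gamma(z)=\Pi z=\sum_\nu h_\nu g_\nu$, where $h$ is the maximizer. Thus $\Gamma$ is $1$-smooth and nondecreasing in each coordinate.

For $\mathcal L\subseteq\mathcal N$, call $z$ *$\mathcal L$-safe* if
$$t_\nu\le0\ \text{ for all }\nu\notin\mathcal L,\qquad E\le\gamma\sum_{\nu\in\mathcal L}t_\nu.$$

**Lemma A.2 (Safe Points).** *(i) If $z$ is $\mathcal L$-safe, the maximizer in (4) is supported on $\mathcal L$.*

*(ii) Let $\bar z=(1+\gamma|\mathcal N|,\mathbf 1)$ and $\mu>0$. For small enough $\eta$, the following holds for all $\mathcal L$ and $r>0$. If $z$ is within $\eta r$ of $\operatorname{span}\{g_\nu:\nu\in\mathcal L\}$, then $z-\mu r\bar z$ is $\mathcal L$-safe.*

*Proof.* (i) The optimality conditions give $h=(t+\lambda\mathbf 1)_+$ with $\lambda=\gamma(E-\gamma\|h\|_1)$. If $\lambda>0$, then $\|h\|_1\ge\sum_{\mathcal L}t_\nu$, which forces $\lambda\le0$. Hence $\lambda\le0$, and $h$ vanishes off $\mathcal L$.

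(ii) The finitely many inequalities that define safety hold with equality on the span and strictly at $-\bar z$. □

### A.3 Smooth Recording of a Set

**Lemma A.3 (Recorder).** *For $n\ge2$ there is a smooth map $\omega$ from $\mathbb R^n$ to the probability vectors on subsets of $[n]$ with the following properties. At each $\xi$, at most $n+1$ sets $\nu$ have $\omega_\nu(\xi)>0$, and each of them satisfies*
$$\{i:\xi_i\ge2\}\subseteq\nu\subseteq\{i:\xi_i>1\}.$$
*The first two derivatives of $\omega$, as a map into $\ell_1$, are bounded by $n^C$.*

*Proof.* Split $[1,2]$ into $n+1$ equal intervals. For the $l$-th interval, rescale $\chi$ to obtain two functions with values in $[0,1]$. The function $\varphi_l^-$ is $1$ left of the interval and $0$ from its midpoint on. The function $\varphi_l^+$ is $0$ up to the midpoint and $1$ right of the interval. Put
$$\tilde\omega_\nu(\xi)=\sum_l\prod_{i\in\nu}\varphi_l^+(\xi_i)\prod_{i\notin\nu}\varphi_l^-(\xi_i).$$
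For each $l$, only the set of coordinates above the midpoint can give a term with a nonzero value or derivative. Some interval has no $\xi_i$ in its interior, so $\sum_\nu\tilde\omega_\nu\ge1$. Normalizing gives $\omega$, and the product and quotient rules give the bounds. □

## B PROOF OF THE UPPER BOUND

*Proof of Theorem 2.3.* Fix a round and condition on its starting point $x_0$. Put
$$e_j=g_j-\nabla f(x_j),\qquad D_j=x_{j+1}-x_j,\qquad r_j=\|x_j-x_0\|,\qquad\vartheta=Kb/n\le\tfrac12.$$
Let $c_i(x)=\nabla f_i(x)-\nabla f(x)$. Then $e_j$ is the mean over $I_j$ of the vectors $c_i=c_i(x_j)$ in the plain variant, or $c_i=c_i(x_j)-c_i(x_0)$ in the anchored variant. In both cases $\sum_ic_i=0$.

Let $v^2=\frac1n\sum_i\|c_i\|^2$ and $S=I_0\cup\dots\cup I_{j-1}$. Given the past, $I_j$ is a uniform $b$-subset of $[n]\setminus S$. Therefore
$$\mathbb E[\|e_j\|^2\mid\text{past}]\le\frac{2v^2}b+Z,\qquad Z:=\frac4{n^2}\Big\|\sum_{i\in S}c_i\Big\|^2\le4\vartheta v^2.$$

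- In case (a), $v\le Lr_j$ and $\vartheta\le1/(2K^s)$. For $s=2$ this gives $Z\le2L^2r_j^2/K^2$. For $s=1$, the bound $\|c_i\|\le2Lr_j$ gives $Z\le16\vartheta^2L^2r_j^2\le4L^2r_j^2/K^2$.
- In case (b), $v\le\sigma$ and $\vartheta\le1/b$, so $Z\le4\sigma^2/b$.
- In case (c), $\|c_i-c_i(x_0)\|\le2Lr_j$ and $\vartheta\le1/(2K)$. Since $S$ is uniform, $\mathbb E\|\sum_Sc_i(x_0)\|^2\le|S|\sigma^2$. Hence $\mathbb EZ\le4\sigma^2/n+8L^2\mathbb Er_j^2/K^2$.

In every case, $\mathbb E\|e_j\|^2\le\epsilon^2/500+10L^2\mathbb Er_j^2/K^2$. Also $r_j^2\le K\sum_{l<K}\|D_l\|^2$. Summing over all $JK$ steps, with $\Sigma=\sum\mathbb E\|D_j\|^2$, gives
$$\sum\mathbb E\|e_j\|^2\le JK\epsilon^2/500+10L^2\Sigma. \tag{5}$$

The definition of the proximal step, the smoothness of $f$ and the convexity of $h_2$ give
$$P(x_{j+1})\le P(x_j)-\Big(\frac1{2\alpha}-\frac L2\Big)\|D_j\|^2-\langle e_j,D_j\rangle\le P(x_j)-6L\|D_j\|^2+\frac{\|e_j\|^2}{2L}.$$
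With (5), this yields $L^2\Sigma\le L\Delta+JK\epsilon^2/1000$.

Finally, $w_j-g_j-D_j/\alpha\in\partial h_1(x_{j+1})$ and $x_j\in\partial h_2^*(w_j)$. Thus
$$\mathcal R(x_{j+1},w_j)^2\le(15L\|D_j\|+\|e_j\|)^2+L^2\|D_j\|^2\le451L^2\|D_j\|^2+2\|e_j\|^2.$$
The expected sum is at most $471L^2\Sigma+JK\epsilon^2/250\le471L\Delta+JK\epsilon^2/2$. □

## C PROOFS OF THE LOWER BOUNDS

All instances start at $0$ and have $h_2=0$. We build them with smoothness at most a universal $\ell$, and show that the output has gradient norm at least a universal $g>0$ with probability at least $1/2$.

We then replace each function $F$ by $(L\lambda^2/\ell)F(\cdot/\lambda)$, where $\lambda=4\ell\epsilon/(gL)$. This *rescaling* gives smoothness $L$ and $\mathbb E\mathcal R\ge2\epsilon$. It multiplies the gap by $C\epsilon^2/L$ and the variance by $C\epsilon^2$. By averaging, some fixed $U$ is hard for the given algorithm.

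### C.1 Proof of Proposition 3.2

For $y\in\mathbb R^B$, let
$$G(y)=\sum_{j=1}^B\psi(y_{j-1})\varphi(y_j),\qquad y_0=1,\quad\psi(r)=1-\chi(2r),\quad\varphi(r)=8+4\arctan r.$$
Put $y(x)=U^\top x-\mu\langle x\rangle\mathbf 1$ and $F(x)=\frac12\|x\|^2-G(y(x))$, with $\mu>0$ small in terms of $B$. There is a universal $\ell_0$ such that $0\le\partial_jG\le\ell_0$ and $G\circ y$ is $\ell_0$-smooth. The gap of $F$ is at most $16B$, and
$$\nabla F(x)=(1+\lambda(x))x-U\nabla G(y(x)),\qquad0\le\lambda(x)\le\mu B\ell_0.$$

Let $r_0=1+\ell_0\sqrt B$. If $\|x\|>r_0$, then $\|\nabla F\|\ge1$. If $\|x\|\le r_0$ and $y_B<1$, take the first $j$ with $y_j<1$. Then $y_j-\partial_jG\le y_j-\varphi'(y_j)\le-1$. For small $\mu$, it follows that $\|\nabla F\|\ge1/2$ whenever $y_B<1$.

Note also that if $y_j\le1/2$ for all $j>t$, then $\nabla G$ is supported on the first $t+1$ coordinates.

*IFO calls.* Take $f_i=F$ and $h_1=0$, and assume (3) with $\eta\le\mu$. By induction, the first $t$ hidden gradients are supported on the first $t$ coordinates. After fewer than $B$ calls, the output has $y_B<0$.

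*PO calls.* Take the convex function $h_1=F+2\ell_0\|\cdot\|^2$. Let $f_i=f$ be the radial function with $f(0)=0$ and $\nabla f(x)=-4\ell_0\chi(\|x\|/r_0)x$. It is $C$-smooth and independent of $U$. We have $P\ge F$, with equality on $\|x\|\le r_0$, and $\nabla P-\nabla F$ is a nonnegative multiple of $x$. So the gap and gradient bounds above hold for $P$.

For any $\alpha>0$, the point $p=\operatorname{prox}_{\alpha h_1}(x)$ satisfies
$$p=\theta x+Uv,\qquad\theta=\frac1{1+\alpha(4\ell_0+1+\lambda(p))},\qquad v=\alpha\theta\nabla G(y(p))\in[0,\tfrac14]^B.$$
By rotation invariance, $(\theta,v)$ is determined by $(\alpha,\|x\|,U^\top x)$, so Lemma A.1 applies. If the earlier vectors $v$ are supported on the first $t$ coordinates, then for $j>t$ and small $\eta$,
$$y_j(p)\le\eta\|\theta x\|+\tfrac14-\mu\langle p\rangle\le\eta(\|p\|+\sqrt B)+\tfrac14-\mu\langle p\rangle\le\tfrac14.$$
Hence the new $v$ is supported on the first $t+1$ coordinates. Again at least $B$ calls are needed.

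Rescaling, with $B$ of order $L\Delta/\epsilon^2$, proves both bounds. □

### C.2 The Hard Instance for Theorem 3.3

Fix a small universal $\delta>0$, and let $n\ge n_0$ for a large universal $n_0$. The parameters are integers $B\ge1$ and $m\in[n]$, and reals $A,R$, subject to
$$3\le A\le\min\{R,n^{1/4}\},\qquad R\le n,\qquad a:=n/m\le R^s. \tag{6}$$
Put $b=(\delta A/48)^2$, $\Lambda=\lceil m/b\rceil$ and $M=n(n+1)$. The shift $\mu>0$ will be small in terms of these parameters, but independent of $d$ and $U$.

The variables form $B$ blocks. We describe one block and omit its index.

**Variables.** A block has *registers* $x_1,\dots,x_{T+1}$ and a *workspace* $u$. Each lies in $\mathbb R^d$ and has its own random isometry.

- For $j\le T$, register $j$ carries a labelled cone with slope $\gamma_j$, and associated objects $g_{j,\nu},\Pi_j,\Gamma_j,\bar z_j$. Its labels are all subsets of $[n]$ if $j\le\Lambda$, and all $m$-element subsets if $j>\Lambda$. Its coordinates are $z_j=(E_j,t_j)=U_j^\top x_j-\mu\langle x_j\rangle\bar z_j$.
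- The *exit* register $T+1$ has one coordinate, $y=z_{T+1}=U_{T+1}^\top x_{T+1}-\mu\langle x_{T+1}\rangle$, and carries the cone $\mathbb R_+$.
- The workspace has coordinates $U_0^\top u=(p,\kappa)\in\mathbb R^\Lambda\times\mathbb R^n$, with basis vectors $\mathbf p_j$ and $\mathbf k_i$.

Put $\rho_j=\|\Pi_jz_j\|$. Let $R_j=1$ for $j<T$, and $R_T=R_{T+1}=R$.

**Potentials and gates.** Define
$$V_j=\tfrac12\|x_j\|^2-\tfrac12\rho_j^2-W_j(\rho_j),\qquad W_j(\rho)=\int_0^\rho\min\{r,1,R_j-r\}\,dr.$$
For $j\le T$, define
$$o_j=\big(1-\chi(4\rho_j/R_j)\big)\,\chi\Big(\frac{\|x_j\|}{2R_j}\Big),\qquad\theta_j=\chi(10\|x_j\|)\,\chi\Big(2\sum_{l<j}(1-o_l)^2\Big).$$
For small $\mu$,
$$\theta_j\ne0\ \Longrightarrow\ \|z_j\|<\tfrac14,\ \text{ and }\ \rho_l>\tfrac14,\ \|z_l\|\le5\ \text{ for all }l<j. \tag{7}$$
Since $\rho_j\le\|z_j\|$, at most one $\theta_j$ is nonzero at any point.

**Recording links.** For $j\le\Lambda$, let $\gamma_j=\gamma$, put $\xi_i=n^4\kappa_i^2$, and define
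$$\Psi_j=\chi(\|u\|)\Big[\delta p_j+\delta^3\big(1-\chi(4p_j/\delta)\big)\frac1\gamma\sum_\nu\omega_\nu(\xi)\langle z_j,g_{j,\nu}\rangle\Big].$$
The normalized sum equals $E_j+\gamma^{-1}\langle\omega(\xi),t_j\rangle$. Choose $\gamma=n^C$ so large that the first two derivatives of $\kappa\mapsto\gamma^{-1}\omega(\xi)$ are at most $n^{-5}$ on $\|\kappa\|\le2$.

**Collecting link.** Let $\varrho=1/(16\gamma M)$ and $\mathbf 1_i=\sum_{\nu\ni i}\mathbf e_\nu$. Define
$$q_i(z)=\Gamma_1(z-\tfrac18\mathbf e_0)-\Gamma_1(z-\tfrac18\mathbf e_0-\varrho\mathbf 1_i)\ge0,\qquad\xi'_i=\frac4{\varrho^2}\sum_{j\le\Lambda}q_i(z_j).$$
Let $[\nu]$ consist of the $m$ smallest elements of $\nu$, or be $\{1,\dots,m\}$ if $|\nu|<m$. Put
$$\Psi_{\Lambda+1}=\frac\delta{\gamma_{\Lambda+1}}\sum_\nu\omega_\nu(\xi')\langle z_{\Lambda+1},g_{\Lambda+1,[\nu]}\rangle.$$
Each $q_i$ is $2$-smooth, and the monotonicity of $\Gamma_1$ gives $\|\nabla q_i(z)\|\le2\|z\|$. We can therefore choose $\gamma_{\Lambda+1}=n^C$ so that the first two derivatives of $\gamma_{\Lambda+1}^{-1}\omega(\xi')$ in $(z_1,\dots,z_\Lambda)$ are at most $1$ when all $\|z_j\|\le5$.

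**Amplifying links.** For $j>\Lambda+1$, let $\gamma_j=\gamma_{j-1}/2$ and
$$\Psi_j=\delta\,\Gamma_{j-1}\big(E_{j-1}+\tfrac12E_j-\tfrac12,\ t_{j-1}+t_j\big).$$
If $h$ is the corresponding maximizer in (4), then
$$\nabla_{z_{j-1}}\Psi_j=\delta\sum_\nu h_\nu g_{j-1,\nu},\qquad\nabla_{z_j}\Psi_j=\delta\sum_\nu h_\nu g_{j,\nu}. \tag{8}$$
These links turn nearly parallel generators into nearly orthogonal ones. Let $T$ be the first index with $\gamma_T\le1/(10\sqrt M)$. Then $T\le\Lambda+C\log n$.

**Component-dependent terms.** The noise term and the exit term are
$$N_i=A^2\sin(\kappa_i/A),\qquad X_i=\frac\delta R\,o_T\Big[a\sum_{\nu\ni i}(t_{T,\nu})_+^2+(E_T-\tfrac R2)_+^2\Big]\sin(y/R).$$
Every label of register $T$ has $m$ elements, so
$$\frac1n\sum_iX_i=\frac\delta R\,o_T\Big[\|(t_T)_+\|^2+(E_T-\tfrac R2)_+^2\Big]\sin(y/R). \tag{9}$$

**The components.** Let $y_\beta$ be the exit coordinate of block $\beta$, and put
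$$\Theta_\beta=\chi(8y_\beta/R)\,\chi\Big(2\sum_{\beta'<\beta}\chi(4y_{\beta'}/R)^2\Big).$$
If $\Theta_\beta\ne0$, then $y_\beta<R/4$ and $y_{\beta'}>R/4$ for all $\beta'<\beta$. Hence at most one $\Theta_\beta$ is nonzero. With each bracket evaluated in block $\beta$, define
$$f_i=\sum_{\beta=1}^B\Big[\tfrac12\|u\|^2+\sum_{j\le T+1}V_j-\Theta_\beta\Big(\sum_{j\le T}\theta_j\Psi_j+N_i+X_i\Big)\Big]. \tag{10}$$

### C.3 Smoothness and Stationary Points

**Lemma C.1 (Regularity).** *For small $\mu$, the components (10) satisfy Assumption 2.1(i) with a universal constant. Their gradient variance is at most $C(A^2+a)$.*

*Proof.* The hidden gradient of $V_j$ is $-(\rho_j+W_j'(\rho_j))\Pi_jz_j/\rho_j$. It is $2$-Lipschitz and has norm at most $R_j$.

The function $\sum_{l<j}(1-o_l)^2$ has a bounded block-diagonal Hessian, and its gradient is bounded where its value is at most $1$. So the first two derivatives of $\theta_j$ are at most $C$. In the same way, $\Theta_\beta$, $o_T$ and $\sin(y/R)$ have gradients at most $C/R$ and Hessians at most $C/R^2$.

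By (7) and the choice of slopes, $\Psi_j$ has value and gradient at most $C\delta$, and Hessian at most $C$, wherever $\theta_j\ne0$. These regions are disjoint, so $\sum_j\theta_j\Psi_j$ obeys the same bounds. The constants here do not depend on $\delta$.

The value, gradient and Hessian of $N_i$ are bounded by $A^2$, $A$ and $1$. Since $A\le R$, the product $\Theta_\beta N_i$ has gradient at most $CA$ and Hessian at most $C$.

Let $P_i$ project onto the coordinates whose labels contain $i$, so that $\sum_iP_i=mI$. Put $Y_i=\frac aR\sum_{\nu\ni i}(t_{T,\nu})_+^2$. Where $o_T\ne0$ we have $\|z_T\|\le5R$, and
$$|Y_i|\le5a\|P_it_T\|,\qquad\|\nabla Y_i\|\le\frac{2a}R\|P_it_T\|,\qquad\|\nabla^2Y_i\,v\|\le\frac{2a}R\|P_iv\|.$$
If $s=1$, then $a\le R$, and these quantities are at most $CR^2$, $CR$ and $C\|v\|$ for every $i$. For either $s$, their root mean squares over $i$ are at most $C\sqrt aR$, $C\sqrt a$ and $C\sqrt a\|v\|/R$, and $\sqrt a\le R$. The term $(E_T-R/2)_+^2/R$ obeys the same bounds.

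The product rule now gives the required Hessian bound for $\Theta_\beta X_i$, for each $i$ if $s=1$ and in root mean square if $s=2$. It also bounds the root mean square of its gradient by $C\sqrt a$. At most one block gate is nonzero, so no bound depends on $B$. Integrating along segments gives smoothness. Only $N_i$ and $X_i$ depend on $i$, which gives the variance bound.

Finally, the shift changes the first two derivatives of $x_j\mapsto z_j$ by $\mathcal O(\mu)$, and all hidden gradients are bounded. For small $\mu$, it therefore affects only the constants. □

**Lemma C.2 (No Early Stationary Point).** *For small $\mu$, we have $f(0)-\inf f\le CB(T+R)$. Moreover, $\|\nabla f\|\ge\delta^4/2$ wherever $y_B\le0$.*

*Proof.* The difference $\nabla f(x)-x$ is bounded, uniformly in $d$, $U$ and small $\mu$. Outside a fixed ball, $f$ therefore increases radially and $\|\nabla f\|\ge1$. On that ball, $f$, $\nabla f$ and $y_B$ converge as $\mu\to0$, uniformly in $x$, $d$ and $U$. It thus suffices to take $\mu=0$, bound the gap, and show $\|\nabla f\|\ge\delta^4$ when $y_B\le R/2$.

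Put $x_j^\perp=x_j-U_j\Pi_jz_j$. By Moreau's decomposition, this vector is orthogonal to $U_j\Pi_jz_j$ and has nonpositive inner product with the whole embedded cone. Hence
$$V_j=\tfrac12\|x_j^\perp\|^2-W_j(\rho_j)\ge-R_j,\qquad\|\nabla V_j\|^2=\|x_j^\perp\|^2+W_j'(\rho_j)^2. \tag{11}$$
The mean of the $N_i$ vanishes at $u=0$ and has gradient at most $A/\sqrt n\le\delta^4$. The mean (9) has value at most $C\delta R$ and gradient at most $C\delta$. Since $f(0)=0$, the gap bound follows.

Now suppose that $\|\nabla f\|<\delta^4$ and $y_B\le R/2$. The workspace parts of $\nabla f$ give $\|u\|\le C\delta$ in every block. The gated part of $f$ then has gradient at most $C\delta$, so $\|\nabla V_j\|\le C\delta$ for every register. By (11), $\|x_j^\perp\|\le C\delta$, and each register is either *off* ($\rho_j\le C\delta$) or *on* ($|\rho_j-R_j|\le C\delta$). For small $\delta$, all the gates $o_j,\theta_j,\Theta_\beta$ are therefore locally constant, with values $0$ or $1$.

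The last exit is off. Take the first block whose exit is off, and let $j$ be its first off register. Then $\Theta_\beta=1$, and
$$\nabla_{x_j}f=x_j^\perp-U_j\big(W_j'(\rho_j)\Pi_jz_j/\rho_j+\pi\big).$$
Here $\pi=\nabla_{z_j}\Psi_j$ if $j\le T$, and $\pi$ is the $y$-derivative of (9) if $j=T+1$. Both vectors in the parentheses lie in the cone, which lies in the nonnegative orthant. Hence $\|\nabla_{x_j}f\|\ge\|\pi\|$. There are four cases.

- If $j\le\Lambda$, the workspace part of $\nabla f$ gives $|p_j-\delta|\le C\delta^2$. Thus $p_j\ge\delta/2$, and the $\mathbf e_0$-coordinate of $\pi$ is $\delta^3$.
- If $j=\Lambda+1$, the $\mathbf e_0$-coordinate of $\pi$ is $\delta$.
- If $\Lambda+1<j\le T$, nonexpansiveness of $\Pi_{j-1}$ gives $\|\sum h_\nu g_{j-1,\nu}\|\ge\frac12-C\delta$. Halving the slope at most halves this norm, so $\|\pi\|\ge\delta/5$ by (8).
- If $j=T+1$, then $z_T$ is within $C\delta$ of a nonnegative vector $(E,t)$ of norm $R$. Such a vector satisfies $\|t\|^2+(E-R/2)_+^2\ge R^2/4$. Hence $\pi\ge\delta/5$.

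Each case contradicts $\|\nabla f\|<\delta^4$. □

### C.4 One Block per Epoch

**Lemma C.3 (Progress).** *Assume (3) with $\eta$ small enough. After $B$ epochs, the output of any one-gradient shuffling method has $y_B<0$.*

*Proof.* Say that a query *reveals* exit $\beta$ if its hidden gradient has a nonzero $y_\beta$-coordinate. By (3) with $\eta\le\mu$, we have $y_\beta<0$ at every query up to and including the first one that reveals it.

Fix $\beta$. Let $t_0$ be the first query that reveals exit $\beta-1$, or the start of the first epoch if $\beta=1$. We show that exit $\beta$ is not revealed by the end of the epoch containing $t_0$. By induction, exit $\beta$ is then not revealed in the first $\beta$ epochs, which proves the lemma.

Up to and including $t_0$, all $\Theta_{\beta'}$ with $\beta'\ge\beta$ vanish. Induction with Lemma A.2 and $\mathcal L=\emptyset$ shows that all hidden gradients in block $\beta$ are zero during this time. This also covers the case where $t_0$ never occurs.

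The remaining queries of the epoch have distinct indices. Before a given one of them, let $Q$ be the set of indices queried since $t_0$. For $j\le\Lambda$, let $Q_j\subseteq Q$ contain the indices at whose query $\theta_j\ne0$. The sets $Q_j$ are disjoint.

**Invariant.** Exit $\beta$ is unrevealed. There are label families $\mathcal L_1,\dots,\mathcal L_\Lambda$ and $\mathcal L_{\Lambda+1}=\dots=\mathcal L_T$, each of size at most $(n+1)|Q|\le M$, such that:

1. all earlier hidden gradients in register $j$ lie in $\operatorname{span}\{g_{j,\nu}:\nu\in\mathcal L_j\}$;
2. every label in these families is a subset of $Q$;
3. if $j\le\Lambda$ and $\nu\in\mathcal L_j$, then $|\nu\cap Q_j|\ge b$.

Initially the families are empty. Suppose the invariant holds before a query. By (3) and Lemma A.2(ii), every $z_j$ with $j\le T$ is $\mathcal L_j$-safe, and $y_\beta<0$. We check each term of (10).

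**Step 1: potentials and gates.** Their hidden gradients in register $j$ are multiples of $\Pi_jz_j$, which lies in the required span by Lemma A.2(i). Their $y_\beta$-derivatives vanish because $y_\beta<0$.

It remains to treat the exit term and the one link, if any, with $\theta_j\ne0$.

**Step 2: recording links.** Let $j\le\Lambda$. The gradient of $\Psi_j$ in $z_j$ is a combination of the $g_{j,\nu}$ with $\omega_\nu(\xi)>0$. It vanishes unless $\|u\|<2$ and $p_j>\delta/4$, so assume both. We show that these labels, at most $n+1$ in number, can be added to $\mathcal L_j$.

Consider the earlier query with index $i\in Q$. If its workspace had norm at least $2$, its hidden workspace gradient was a multiple of $\mathbf k_i$. Otherwise $\cos(\kappa_i/A)\ge1/2$ at that query, and at most one link contributed. The factor $\Theta_\beta$ multiplies the noise and the link alike. In both cases, that gradient was a multiple of a vector
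$$v_i=A\mathbf k_i+\lambda_i\mathbf p_{j(i)}+\zeta_i,\qquad|\lambda_i|\le2,\quad\|\zeta_i\|\le2n^{-5},$$
where $\zeta_i$ has only $\kappa$-coordinates, and $\lambda_i=0$ unless $i\in Q_{j(i)}$.

By (3), the current $(p,\kappa)$ is within $n^{-4}$ of $\sum_{i\in Q}c_iv_i$ for some coefficients $c_i$. Put $c_i=0$ for $i\notin Q$. Then $\|\kappa-Ac\|\le n^{-4}(1+\|c\|)$. Since $\|\kappa\|\le2$ and $A\ge3$, this gives
$$\|c\|\le3/A,\qquad\|\kappa-Ac\|\le2n^{-4}.$$

Let $\omega_\nu(\xi)>0$. For $i\notin Q$ we have $\xi_i\le1$, so $\nu\subseteq Q$. For $i\notin\nu$ we have $\xi_i<2$, so $|c_i|\le n^{-2}$. Therefore
$$\frac\delta4<p_j\le2\sum_{i\in Q_j}|c_i|+n^{-4}\le\frac6A\sqrt{|\nu\cap Q_j|}+\frac3n.$$
For $n\ge n_0$, this yields $|\nu\cap Q_j|\ge(\delta A/48)^2=b$.

**Step 3: the collecting link.** Let $j\le\Lambda$ and $i\in[n]$. Put $z=z_j-\frac18\mathbf e_0$ and $z'=z-\varrho\mathbf 1_i$. Both points are $\mathcal L_j$-safe, since $\gamma\varrho M\le1/8$. Their maximizers $h,h'$ in (4) are thus supported on $\mathcal L_j$, and $\nabla q_i(z_j)$ lies in the required span.

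If $i\notin Q$, no label in the support of $h$ contains $i$. Using $h$ in (4) for $z'$ shows that $q_i(z_j)=0$. Hence $\xi'_i=0$.

By (7), $\frac18<\|\Pi_jz\|\le2\gamma M\max_\nu h_\nu$. So some $\nu_j\in\mathcal L_j$ has $h_{\nu_j}\ge\varrho$. For $i\in\nu_j$, strong concavity in (4) gives
$$q_i(z_j)\ge\varrho\sum_{\nu\ni i}h'_\nu+\tfrac12\|h-h'\|^2\ge\varrho h'_{\nu_j}+\tfrac12(h_{\nu_j}-h'_{\nu_j})^2\ge\varrho h_{\nu_j}-\tfrac12\varrho^2\ge\tfrac12\varrho^2.$$
Hence $\xi'_i\ge2$.

Every set $\nu$ with $\omega_\nu(\xi')>0$ therefore lies in $Q$ and contains the disjoint sets $\nu_j\cap Q_j$ for all $j\le\Lambda$. It has at least $\Lambda b\ge m$ elements, so $[\nu]\subseteq Q$. Add these labels $[\nu]$, at most $n+1$ in number, to the common family $\mathcal L_{\Lambda+1}=\dots=\mathcal L_T$.

**Step 4: amplifying links.** Let $j>\Lambda+1$. By (7), $E_j\ge-1/4$. Safety of $z_{j-1}$ and $z_j$ gives
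$$E_{j-1}+\tfrac12E_j-\tfrac12\le E_{j-1}+2E_j\le\gamma_{j-1}\sum_{\nu\in\mathcal L_j}(t_{j-1,\nu}+t_{j,\nu}).$$
Also $t_{j-1}+t_j\le0$ off $\mathcal L_j$. The argument of $\Gamma_{j-1}$ is thus safe, and both gradients in (8) lie in the required spans.

**Step 5: the exit term.** The current index $i$ is not in $Q$. So no label containing $i$ belongs to $\mathcal L_T$, and $t_{T,\nu}\le0$ for all $\nu\ni i$. If $o_T\ne0$, safety also gives
$$E_T\le\gamma_T\sqrt M\,\|t_T\|\le R/2.$$
Hence $X_i$ and its gradient vanish, and exit $\beta$ stays unrevealed.

The invariant therefore holds throughout the epoch. □

### C.5 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Let $\varsigma'=c'\sigma/\epsilon$ for a small universal $c'\le1$. If $\varsigma'<3$ or $n<n_0$, then $K_s(\sigma/\epsilon)$ is at least a universal multiple of $n$, and the IFO part of Proposition 3.2 suffices.

Otherwise, let $K=K_s(\varsigma')\le c'^{-4}K_s(\sigma/\epsilon)$, and set
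$$R=K,\qquad A=\min\{\varsigma',K\},\qquad a_0=\min\{\varsigma'^2,K^s\},\qquad m=\lceil n/a_0\rceil.$$
Equation (2) says that $KA^2a_0=n$. Since $K\ge A$, $a_0\ge A$ and $K\ge n^{1/5}$, conditions (6) hold. Moreover, $m\le2KA^2$, so $\Lambda\le CK$ and $T+R\le CK$.

Apply Lemma A.1 with $nB+1$ rounds. By Lemmas C.2 and C.3, the output after $B$ epochs has gradient norm at least $\delta^4/2$ with probability at least $1/2$.

After rescaling, Lemma C.1 bounds the variance by $C\epsilon^2\varsigma'^2$, which is at most $\sigma^2$ for small $c'$. Lemma C.2 bounds the gap by $CBK\epsilon^2/L$. We may therefore take $B=\lfloor L\Delta/(CK\epsilon^2)\rfloor$.

If $B\ge1$, we obtain $N^*\ge B+1$. If $B=0$, the same inequality follows from Proposition 3.2, because $N^*$ is a positive integer. In both cases $N^*\ge L\Delta/(CK\epsilon^2)$. □

*Proof of Theorem 3.4.* Proposition 3.2 and Theorem 3.3 give the lower bound.

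For the upper bound, suppose first that $K_s$ exceeds a large universal constant. Then one of the settings of Theorem 2.3 admits an integer $K\le k$ of order $\min\{k,K_s\}$. Take $J=\lceil942L\Delta/(K\epsilon^2)\rceil$ rounds. Each uses at most two epochs, and $\mathbb E\mathcal R\le(\mathbb E\mathcal R^2)^{1/2}\le\epsilon$.

If $K_s$ is below that constant, take one full-gradient step per epoch. The argument of Appendix B applies with $e_j=0$ and gives $\mathcal O(1+L\Delta/\epsilon^2)$ epochs. □
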